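# A Matching Lower Bound for the Quadratic Synchronization Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quadratic Synchronization Rule (QSR) of Gu et al. (2024) averages the $K$ workers of Local SGD every $H=(\alpha/\eta)^2$ steps. Its benefit is attributed to a $K$ times stronger drift towards flat minimizers. We ask whether a longer period, an adaptive schedule, or a better way of merging models can give this benefit with less communication.

We study losses with an affine manifold of minimizers and Gaussian gradient noise, at a small constant learning rate $\eta$. The workers run SGD, and the server is arbitrary. Suppose that the sharpness is $L$-smooth with initial excess at most $\Delta$, that the noise along the manifold has variance at most $\sigma^2$, and that $K$ and $K\Delta/\sigma^2$ exceed a universal constant. Then QSR with $\alpha^2=1/(LK)$ attains the $K$-fold gain of its Slow SDE, up to a constant, in $O(K^2\Delta/\sigma^2)$ rounds. We construct landscapes on which QSR does so while **every** server needs $\Omega(K^2\Delta/\sigma^2)$ rounds. Their dimension grows with $1/\eta$ and with the step budget. For servers that broadcast only models of loss $O(\eta)$, the same bound holds on landscapes independent of $\eta$, over any horizon of order $\eta^{-2}$.

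## 1 Introduction

Local SGD reduces communication by letting $K$ workers take $H$ steps between two model averagings (Stich, 2019). The period $H$ also affects which minimizer is found, and local steps can improve test accuracy (Lin et al., 2020). Gu et al. (2023) explained this through a *Slow SDE*, which describes how gradient noise moves the model along a manifold of minimizers towards flatter points.

Building on this view, Gu et al. (2024) proposed the Quadratic Synchronization Rule, $H=(\alpha/\eta)^2$. They showed that its Slow SDE has $K$ times the drift of parallel SGD and the same diffusion, with approximation error $O(\alpha^2)$. This shows that a certain amount of communication is sufficient. It leaves open how much is necessary. Their error bound becomes vacuous for longer periods, yet a cubic rule sometimes beats QSR in their experiments. Moreover, a server need not average. It could extrapolate, use momentum, select among the workers, or learn from all the models it has received.

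Existing lower bounds do not settle the question. They concern the training loss, and for homogeneous data they vanish as the number of local steps grows (Woodworth et al., 2021; Glasgow et al., 2022; Patel et al., 2022). In the regime of QSR the training loss is already minimal, and the number of local steps tends to infinity.

**Our Contributions.** We bound the communication needed for the implicit bias itself. All results concern SGD workers with a small constant learning rate, an affine manifold of minimizers, and Gaussian noise that is isotropic in the normal directions. The dimension is unrestricted.

1. We identify a round complexity $R^\star$, given in (3), for reaching an approximately stationary point of the sharpness. QSR with an outer step size attains it on every landscape as $\eta\to0$ (Theorem 3.1).
2. We prove that no server beats $R^\star$ by more than a constant factor, once the accuracy is small relative to the noise and the initial gap. The hard landscapes have dimension depending on $\eta$ and the step budget, and QSR succeeds on them (Theorem 3.2). On landscapes independent of $\eta$, the bound holds for servers that broadcast low-loss models (Theorem 3.3).
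3. At the accuracy given by the $K$-fold drift, with $K$ large, plain averaging is optimal and the critical period is $H^\star=1/(LK\eta^2)$. In the worst case, shorter periods cost proportionally more rounds, and longer periods save at most a constant factor (Corollary 3.4).

To our knowledge, these are the first communication lower bounds for implicit sharpness reduction that apply to arbitrary aggregation rules.

## 2 Our Setting: Local SGD with an Arbitrary Server

**Landscapes.** Write the parameter as $\theta=(x,z)\in\mathbb R^d\times\mathbb R^n$. The minimizers form the manifold $\Gamma=\{z=0\}$.

**Definition 2.1.** A *landscape* with parameters $(L,\Delta,\sigma)$ consists of a loss $\mathcal L$ and a covariance field $\Sigma_\parallel$, in any dimensions $d,n$, with the following properties.

1. $\mathcal L$ is smooth, and each of its derivatives of order at least two is bounded. Also $\mathcal L(x,0)=0$, $\nabla_z\mathcal L(x,0)=0$, and $\frac12I\preceq\nabla_z^2\mathcal L\preceq2I$.
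2. The gradient of a local batch is $\nabla\mathcal L(\theta)+(\Sigma_\parallel(x)^{1/2}\xi,\ \xi')$, with fresh independent standard Gaussian vectors $\xi,\xi'$. The field $\Sigma_\parallel^{1/2}$ is smooth, and $\operatorname{tr}\Sigma_\parallel\le\sigma^2$.
3. With $A(x)=\nabla_z^2\mathcal L(x,0)$, the *sharpness* $S(x)=\frac14\log\det A(x)$ has an $L$-Lipschitz gradient, and $S(0)-\inf S\le\Delta$.

Gu et al. (2024) assume a compact manifold and bounded noise. Our class differs in both respects, so we prove the upper bound that we need directly.

**Definition 2.2.** A point $x$ is *$\varepsilon$-flat* if $|\nabla S(x)|\le\varepsilon$ and $S(x)\le S(0)+10\Delta$.

The second condition excludes stationary points that are much sharper than the initial point. Ahn et al. (2024) use a similar notion for the trace of the Hessian.

**Protocols.** The server knows $\eta$, the dimensions and the parameters. It learns about the landscape only from the workers.

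**Definition 2.3.** In round $r=1,\dots,R$ of a *protocol*, the server chooses an integer $H_r\ge0$ and a starting point for each of the $K$ workers. Each worker takes $H_r$ SGD steps with learning rate $\eta$ and returns its last iterate. Finally the server outputs a point $\hat x$. All choices are arbitrary measurable functions of the history and a random seed.

The protocol has *mean period at most $H$* if always $\sum_rH_r\le RH$. A run is *$M$-calm* if every starting point has loss at most $Mn\eta$.

Calmness says that the broadcast models stay within a constant factor of the loss caused by SGD noise. Protocols include Local SGD with any schedule chosen by the server, Post-local SGD, SWAP (Gupta et al., 2020), and any outer optimizer placed on top of SGD workers (Wang et al., 2020; Douillard et al., 2023).

**QSR with an outer step size.** The protocol $\mathrm{QSR}(\alpha,\omega)$ starts at $(0,0)$ and uses $H=\lfloor(\alpha/\eta)^2\rfloor$. If it broadcasts $(x,z)$ and the returned models have mean $(\bar x,\bar z)$, it next broadcasts
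$$\big(x+\omega(\bar x-x),\ \bar z\big).$$
It outputs the $x$-part of a uniformly random broadcast. For $\omega=1$ this is the original QSR at a constant learning rate.

## 3 Theoretical Limits of the Quadratic Synchronization Rule

**The benefit to be matched.** On our landscapes, the Slow SDEs of Gu et al. (2024), in time $\eta^2\times\text{steps}$, read
$$\text{parallel SGD:}\quad dx=-\tfrac1K\nabla S\,dt+\tfrac1{\sqrt K}\Sigma_\parallel^{1/2}dW,\tag{1}$$
$$\text{QSR:}\quad dx=-\nabla S\,dt+\tfrac1{\sqrt K}\Sigma_\parallel^{1/2}dW.\tag{2}$$
By Itô's formula, the long-run average of $\mathbb E|\nabla S|^2$ is at most $L\sigma^2/2$ under (1) and at most $L\sigma^2/(2K)$ under (2). The $K$-fold drift thus corresponds to the accuracy $\varepsilon^2\asymp L\sigma^2/K$.

For a general accuracy and a period $h/\eta^2$, define
$$\nu=\frac{L\sigma^2}{\varepsilon^2},\qquad R^\star(h)=\frac{L\Delta}{\varepsilon^2}\left(1+\frac{\nu}{KLh}+\frac{\nu^2}{K}\right).\tag{3}$$
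**Throughout, $\nu$ and $L\Delta/\varepsilon^2$ are at least a sufficiently large universal constant.** We write $c_0=10^{-4}$, and $c$ denotes a sufficiently small universal constant.

**Theorem 3.1 (Upper bound).** *Let*
$$0<\alpha^2\le\frac{c_0}{L\nu},\qquad 0<\omega\le c_0\min\Big\{\frac K\nu,\frac1{L\alpha^2}\Big\},\qquad R=\Big\lceil\frac{100\Delta}{\omega\alpha^2\varepsilon^2}\Big\rceil .$$
*On any landscape and for all sufficiently small $\eta$, with probability at least $3/4$, the $R$-round run of $\mathrm{QSR}(\alpha,\omega)$ is $200R$-calm and outputs an $\varepsilon$-flat point.*

Taking $\alpha^2=\min\{h,c_0/(L\nu)\}$ and the largest allowed $\omega$ gives $R=O(R^\star(h))$ with period at most $h/\eta^2$.

We say that a protocol *fails* if its output is not $\varepsilon$-flat and also retains at least half of the excess sharpness:
$$S(\hat x)-\inf S\ge\tfrac12\big(S(0)-\inf S\big).$$
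On the landscapes constructed below, every $\varepsilon$-flat point retains less than one percent of it.

**Theorem 3.2 (Lower bound for every server).** *Fix $L,\Delta,\sigma,\varepsilon,K,R$. For all sufficiently small $\eta$, the following holds for every $h>0$ with $R\le cR^\star(h)$. There is a random landscape on which every $R$-round protocol with mean period at most $h/\eta^2$ fails with probability at least $3/4$.*

*These landscapes depend on $\eta$ and $h$ through their dimensions. For any fixed $(\alpha,\omega)$ allowed in Theorem 3.1, the conclusion of that theorem holds on them at the same $\eta$, once $\eta$ is below a threshold independent of $h$.*

The next theorem fixes the landscape before $\eta\to0$, as in the derivation of the Slow SDE.

**Theorem 3.3 (Lower bound on fixed landscapes).** *Fix also $h,M>0$. There is a random landscape, independent of $\eta$, such that for all sufficiently small $\eta$ and every $R$-round protocol with mean period at most $h/\eta^2$:*

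1. *If $R\le cL\Delta/\varepsilon^2$, the protocol fails with probability at least $3/4$.*
2. *If $R\le cR^\star(h)$, then with probability at least $3/4$ the protocol fails or its run is not $M$-calm.*

For the accuracy of (2), take $\nu=c_0K$. Then $\alpha^2=1/(LK)$ and $\omega=1$ are allowed in Theorem 3.1, and substitution in (3) gives the following.

**Corollary 3.4 (Optimality of QSR).** *Let $K$ and $K\Delta/\sigma^2$ exceed a universal constant. Put $\varepsilon^2=L\sigma^2/(c_0K)$ and $H^\star=1/(LK\eta^2)$.*

1. *On every landscape, for small $\eta$, plain averaging with period $\lfloor H^\star\rfloor$ finds an $\varepsilon$-flat point in $O(K^2\Delta/\sigma^2)$ rounds with probability at least $3/4$.*
2. *Fix $R$. For all small $\eta$ and every $H$ with*
$$R\le c\,\frac{K^2\Delta}{\sigma^2}\Big(1+\frac{H^\star}{H}\Big),$$
*there is a random landscape on which the run in part 1 succeeds and every $R$-round protocol with mean period at most $H$ fails, each with probability at least $3/4$.*

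**Interpretation of the three terms.** A round of length $h/\eta^2$ gives an estimate of $\nabla S$ with variance about $\sigma^2/(Kh)$. The first two terms of (3) are the usual cost of non-convex optimization with such estimates. They suggest that longer rounds always help.

The third term has a different source. A worker that runs alone diffuses over a distance $\varepsilon/L$ in slow time $1/(L\nu)$. In the worst case, its later steps reveal nothing more about where the flat minimizers are. This gives the term $L^3\Delta\sigma^4/(K\varepsilon^6)$, which does not decrease with $h$.

**Comparison of different scalings.** Consider $H\sim\eta^{-\gamma}$ in Corollary 3.4. For $\gamma<2$, no number of rounds independent of $\eta$ suffices in the worst case. For $\gamma>2$, including the cubic rule, the worst-case number of rounds stays at least of order $K^2\Delta/\sigma^2$. The number of steps then exceeds that of QSR by an unbounded factor. Only $\gamma=2$ matches QSR in both resources, whatever the server does.

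## 4 The Hard Landscapes

The sharpness is a chain of $T$ gates. Gate $i$ is open when the $i$-th block of the parameter is near a secret unit vector $u_i$, which we call its key. An open gate pulls the next block towards the next key. The noise is strong near the last open gate, so a worker running alone is pushed out of that gate quickly and does not return. Frequent averaging cancels enough noise to keep the gate open.

**The chain.** Let $y=(y_1,\dots,y_T)$ with $y_i\in\mathbb R^m$. Draw $u_1,\dots,u_T$ independently and uniformly from the unit sphere, and put $q_i=|y_i-u_i|^2$. Fix smooth nonincreasing functions $a,b,\psi$ with values in $[0,1]$ as follows.

| Function | Equals 1 on | Equals 0 on | Further condition |
|---|---|---|---|
| $a$ | $[0,0.04]$ | $[0.1,\infty)$ | |
| $b$ | $[0,0.3]$ | $[0.4,\infty)$ | |
| $\psi$ | $[0,4]$ | $[9,\infty)$ | $\psi'\ge-1/4$ |

Write $a_0=1$, $a_i=a(q_i)$ and $b_i=b(q_i)$. Define
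$$w_i=9+\langle y_i,u_i\rangle\psi(|y_i|)\in[0,18],\qquad F(y)=\frac12|y|^2-\sum_{i=1}^Ta_{i-1}w_i,\qquad f=T\varphi(F/T).$$
Here $\varphi$ is a fixed smooth function with $0\le\varphi'\le1$ that is the identity on $(-\infty,200]$ and constant on $[202,\infty)$. Lemma C.1 shows that $\|\nabla^2f\|\le C_0$ for a universal $C_0$.

**The noise.** Let $p_i=b_i\prod_{l>i}(1-b_l)$ and $p_0=p_{T+1}=0$, so that $\sum_ip_i\le1$. Let $D(y)$ be block diagonal with $i$-th block
$$\frac\mu m\Big(p_{i-1}+p_i+p_{i+1}+\frac1T\Big)I_m .$$
Then $\operatorname{tr}D\le4\mu$ and $\frac{\mu}{mT}I\preceq D\preceq\frac{2\mu}mI$.

**The loss.** Set
$$\kappa=\frac L{C_0},\qquad\rho=\frac{5\varepsilon}\kappa,\qquad T=\Big\lfloor\frac{\Delta}{10\kappa\rho^2}\Big\rfloor\asymp\frac{L\Delta}{\varepsilon^2},\qquad\mu=\frac{\sigma^2}{4\kappa\rho^2}\asymp\nu .$$
Fix a smooth $\chi$ on $[0,\infty)$ with $0\le\chi(s)\le s$, with $\chi(s)=s$ for $s\le1$, and with $\chi(s)=0$ for $s\ge2$. For $y=x/\rho$, define
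$$S(x)=\kappa\rho^2f(y),\qquad\Sigma_\parallel(x)=\kappa\rho^2D(y),\qquad\lambda(x)=e^{4S(x)/n},$$
$$\mathcal L(x,z)=\tfrac12|z|^2+\tfrac12\big(\lambda(x)-1\big)\chi(|z|^2).$$
Since $A=\lambda I_n$, the sharpness of this loss is $S$.

The noise can be realized by per-sample losses. The full covariance is smooth and positive definite, so by the isometric embedding theorem of Nash (1956) it equals $\partial\Psi^\top\partial\Psi$ for a smooth map $\Psi$. One can take $\ell(\theta;\xi)=\mathcal L(\theta)+\langle\xi,\Psi(\theta)\rangle$ with $\xi$ standard Gaussian.

## 5 Discussions and Future Directions

In our setting, the communication that QSR spends on its $K$-fold gain cannot be reduced by more than a constant in the worst case. The result also ties the growth coefficient to the number of workers, through $\alpha^2\asymp1/(LK)$. It does not predict the best period for a particular network, and it concerns sharpness rather than test accuracy.

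Calmness cannot be dropped for the particular landscapes of Theorem 3.3. On them, gradient flow from $(x,z)$ with $|z|\le1$ satisfies $dx/d|z|^2=\nabla S/n$. As $\eta\to0$, a broadcast with a small fixed $z\neq0$ therefore reveals $\nabla S(x)$ to any accuracy. The server can then run gradient descent in $O(L\Delta/\varepsilon^2)$ rounds. This resembles the perturbation method of Ahn et al. (2024). We do not know whether other fixed landscapes defeat such servers.

Three further questions remain open: workers that use momentum or Adam, dimension-free upper bounds on curved manifolds, and the dependence on $K$ when higher derivatives of $S$ are also controlled.

## References

- K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.
- A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
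- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bulletin des Sciences Mathématiques, 2006.
- K. Ball. An elementary introduction to modern convex geometry. In Flavors of Geometry, 1997.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. COLT, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
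- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
- X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.
- X. Gu, K. Lyu, S. Arora, J. Zhang, L. Huang. A quadratic synchronization rule for distributed deep learning. ICLR, 2024. arXiv:2310.14423.
- V. Gupta, S. A. Serrano, D. DeCoste. Stochastic weight averaging in parallel. ICLR, 2020.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- T. Lin, S. Stich, K. K. Patel, M. Jaggi. Don't use large mini-batches, use Local SGD. ICLR, 2020.
- J. Nash. The imbedding problem for Riemannian manifolds. Annals of Mathematics, 1956.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
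- K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
- J. Wang, V. Tantia, N. Ballas, M. Rabbat. SlowMo: Improving communication-efficient distributed SGD with slow momentum. ICLR, 2020.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

## A Additional Related Works

**Implicit sharpness reduction.** Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) describe the drift of SGD along a manifold of minimizers. The log-determinant regularizer for isotropic noise appears in Li et al. (2022). Gu et al. (2023, 2024) extend the analysis to Local SGD.

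**Lower bounds for local methods.** Woodworth et al. (2021) and Patel et al. (2022) allow general local algorithms. With homogeneous data, one worker with enough steps then needs no communication. Glasgow et al. (2022) analyze plain averaging through the bias that noise creates during local steps. Patel et al. (2026) sharpen such bounds for heterogeneous data. The third term of (3) is related to this bias, and our result shows that no server can remove its cost.

**Sources of the techniques.** Hidden chains for parallel algorithms go back to Nemirovski (1994). We take the gated non-convex chain, and the sign argument that keeps its gradient large, from Carmon et al. (2020). Placing noise at the last active link follows Arjevani et al. (2023), whose noise reveals a coordinate with small probability. We instead use Gaussian noise, which both hides the next key and closes the current gate. The auxiliary process in Lemma C.6 is a coupling by change of measure (Arnaudon et al., 2006; Altschuler and Chewi, 2023). The last step of the upper bound is the standard analysis of biased SGD (Ghadimi and Lan, 2013; Ajalloeian and Stich, 2020).

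## B Proof for Theorem 3.1

**Proof outline.** We show that each worker approximately performs noisy gradient descent on $S$ with step $\eta^2$. One round then acts as one biased stochastic gradient step.

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Assume $\eta\le1/2$, and put $\vartheta=1-\eta/2$. The map $z\mapsto z-\eta\nabla_z\mathcal L(x,z)$ fixes $0$ and is $\vartheta$-Lipschitz.

**Lemma B.1.** *For each $q\ge2$ there is a constant $C_q$, with $C_2=2$, such that along an SGD run*
$$\|z_t\|_q^2\le\vartheta^t\|z_0\|_q^2+(1-\vartheta^t)C_qn\eta.\tag{4}$$
*Moreover,*
$$|z_{t+1}|^2=|z_t-\eta\nabla_z\mathcal L(\theta_t)|^2+n\eta^2+\zeta_t,\tag{5}$$
*where $\zeta_t$ is a martingale difference with conditional variance at most $4\eta^2|z_t|^2+2n\eta^4$.*

*Proof.* Expanding the square gives (5). For (4), recall the smoothness inequality for $L^q$ (Pinelis, 1994): if $Y$ is symmetric and independent of $X$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$. It gives
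$$\|z_{t+1}\|_q^2\le\vartheta\|z_t\|_q^2+(q-1)\eta^2\|\xi'\|_q^2 .$$
Iterate, using $\|\xi'\|_q^2=O_q(n)$ and $\|\xi'\|_2^2=n$. ∎

Averaging preserves bounds on these norms. Hence $\|z\|_q^2\le C_qn\eta$ throughout a run of $\mathrm{QSR}(\alpha,\omega)$.

**Lemma B.2.** *In every round of $\mathrm{QSR}(\alpha,\omega)$, each worker satisfies*
$$x_t=x_0-\eta^2\sum_{l<t}\nabla S(x_l)+N_t+r_t,\qquad\max_{t\le H}\|r_t\|_2=O(\sqrt\eta),$$
*where $N_t=-\eta\sum_{l<t}\Sigma_\parallel(x_l)^{1/2}\xi_l$. The constant depends on $\alpha$ and the landscape.*

*Proof.* For each coordinate $i$ of $x$, let
$$Q_i(x)=\frac12\int_0^\infty e^{-sA}(\partial_iA)e^{-sA}\,ds,\qquad\phi_i(x,z)=z^\top Q_i(x)z .$$
The matrix $Q_i$ and its derivatives are bounded. It satisfies $AQ_i+Q_iA=\frac12\partial_iA$ and $\operatorname{tr}Q_i=\partial_iS$. Also
$$\nabla_z\mathcal L=Az+O(|z|^2),\qquad\partial_{x_i}\mathcal L=\tfrac12z^\top(\partial_iA)z+O(|z|^3).$$
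In every $L^q$ we have $z_t=O(\sqrt\eta)$ and $\theta_{t+1}-\theta_t=O(\eta)$. Taylor expansion therefore gives, in $L^2$,
$$\phi_i(\theta_{t+1})-\phi_i(\theta_t)=-\eta\,\partial_{x_i}\mathcal L(\theta_t)+\eta^2\partial_iS(x_t)+Y_t+O(\eta^{5/2}),$$
where
$$Y_t=-2\eta z_t^\top Q_i\xi_t'+\eta^2(\xi_t'^\top Q_i\xi_t'-\operatorname{tr}Q_i)-\eta\langle\nabla_x\phi_i,\Sigma_\parallel^{1/2}\xi_t\rangle$$
is a martingale difference of norm $O(\eta^{3/2})$.

Sum over at most $\alpha^2/\eta^2$ steps. The boundary terms are $O(\eta)$. The martingale and the remainders are each $O(\sqrt\eta)$. Thus $\eta\sum\nabla_x\mathcal L=\eta^2\sum\nabla S+O(\sqrt\eta)$, as claimed. ∎

*Proof of Theorem 3.1.* Put $h=\alpha^2$ and $s=\omega h$, so $Ls\le c_0$. Consider a round starting at $x$, and let $G=\nabla S(x)$, which is bounded. Below, $o(1)$ refers to $\eta\to0$.

By Lemma B.2, the quantity $X=\max_t\|x_t-x\|_2$ satisfies
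$$X\le h(\|G\|_2+LX)+\sigma\sqrt h+o(1).$$
Since $Lh\le1/2$, we get $X\le2h\|G\|_2+2\sigma\sqrt h+o(1)$. Averaging over the workers gives
$$\bar x-x=-h(G+V)+\bar N .$$
Here $\bar N$ is conditionally centered, $\|\bar N\|_2^2\le\sigma^2h/K$, and
$$\|V\|_2^2\le L^2X^2+o(1)\le8c_0^2\|G\|_2^2+8c_0\varepsilon^2+o(1).$$
By smoothness, the next broadcast $x^+$ satisfies
$$\begin{aligned}\mathbb ES(x^+)-\mathbb ES(x)&\le-\tfrac s2\|G\|_2^2+\tfrac s2\|V\|_2^2+\tfrac{3L}2\Big(s^2\|G\|_2^2+s^2\|V\|_2^2+\frac{\omega^2\sigma^2h}K\Big)\\&\le-\tfrac s4\|G\|_2^2+10c_0s\varepsilon^2+o(1),\end{aligned}$$
where we used $\omega L\sigma^2/K\le c_0\varepsilon^2$.

We have $100\Delta\le Rs\varepsilon^2\le101\Delta$. Summing over rounds yields
$$\mathbb E|\nabla S(\hat x)|^2\le0.044\,\varepsilon^2+o(1),\qquad\mathbb E\big[S(\hat x)-\inf S\big]\le1.101\,\Delta+o(1).$$
Each broadcast has $\mathbb E\mathcal L\le\mathbb E|z|^2\le2n\eta$. By Markov's inequality, the probability that $\hat x$ is not $\varepsilon$-flat or the run is not $200R$-calm is at most $0.044+0.111+0.01+o(1)<1/4$. ∎

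## C Proof for Theorems 3.2 and 3.3

**Proof outline.** A worker leaves the last open gate within time $1/\mu$ and cannot open a new one. This lets us replace the real run by a censored run in which keys are revealed one at a time. Finding a key requires $\Omega(m)$ nats of information. Each worker supplies $O(m/\mu)$ nats per unit time, and only until the gate closes.

### C.1 Parameters and basic properties

We use $C$ for universal constants and $C_*$ for constants depending only on $L,\Delta,\sigma,\varepsilon,K,R,M$. For Theorem 3.2, set $M=1$. Put $\tau=1+Rh$, so that no round is longer than $\tau/\eta^2$ steps.

Let $\Lambda$ be sufficiently large compared with all constants $C_*$ below. Assume $\eta\le1/\Lambda$, and take $m=\lceil\Lambda\tau\rceil$. There are two choices of $n$:

- **Case I** (Theorem 3.2): $n=\lceil1/\eta\rceil$.
- **Case II** (Theorem 3.3): $n=\lceil\Lambda\tau^2\rceil$.

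With $\delta=\kappa\eta^2$, the SGD update of $y=x/\rho$ is
$$y_{t+1}=y_t-\delta g_t\nabla f(y_t)-\sqrt\delta\,D(y_t)^{1/2}\xi_t,\qquad g_t=\frac{2\lambda(x_t)\chi(|z_t|^2)}{n\eta}.\tag{6}$$
From here on, the subscript $t$ denotes time, and the subscripts $i,j$ denote blocks. Let $t_*=\lceil1/(\mu\delta)\rceil$.

A *variant* of the landscape replaces some of the functions $a_i,b_i$, $i\ge1$, by zero. The choice may depend on the local step $t$.

**Lemma C.1.**

1. *In every variant, $|f|\le CT$, $|\nabla f|\le C\sqrt T$ and $\|\nabla^2f\|\le C_0$. If $q_i\le1$, then $|\nabla_if|\le C$. Moreover $\lambda\le2$ and $\frac12I\preceq\nabla_z^2\mathcal L\preceq2I$.*
2. *The construction is a landscape with parameters $(L,\Delta,\sigma)$.*
3. *Every $\varepsilon$-flat point has $q_i\le0.04$ for all $i$ and retains less than one percent of the excess sharpness.*
4. *Let $J=\lfloor T/2\rfloor$. If the output has $q_i>0.1$ for all $i\ge J$, the protocol fails.*

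*Proof.* (1) The functions $a_i,w_i$ and their derivatives are bounded independently of $m$. Hence $|F-\frac12|y|^2|\le18T$ and $|\nabla_iF-y_i|\le C$. The Hessian of $F$ is block tridiagonal with bounded blocks, so its norm is at most $C$.

Outside $\{|y|^2\le440T\}$ we have $F\ge202T$, so $f$ is constant. Inside this set, $|\nabla F|\le C\sqrt T$. The bounds on $f$ now follow from
$$\nabla f=\varphi'\nabla F,\qquad\nabla^2f=\varphi'\nabla^2F+\varphi''\nabla F\nabla F^\top/T .$$
Finally, $|\lambda-1|\le C_*/n$, and the Hessian of $z\mapsto\chi(|z|^2)$ has norm at most $C$.

(2) Each term satisfies
$$\tfrac12|y_i|^2-a_{i-1}w_i\ge\tfrac12|y_i|^2-|y_i|-9\ge-9.5,$$
with equality for all $i$ at $y=(u_1,\dots,u_T)$. So $\inf f=-9.5T$, while $f(0)=-9$. The choices of $\kappa,T,\mu$ give the three required parameter bounds. The derivatives of $\mathcal L$ of order at least two are bounded because $\chi$ has compact support and $\lambda$ is constant outside a compact set.

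(3) Since $\Delta\le20T\kappa\rho^2$, an $\varepsilon$-flat point has $f<200T$. Hence $f=F$ near it, and $|\nabla F|\le1/5$ there. Suppose that $i$ is the first index with $q_i>0.04$. Then $a_{i-1}=1$ and
$$\nabla_iF=y_i-\nabla w_i-2a'(q_i)w_{i+1}(y_i-u_i),$$
with $w_{T+1}=0$. The last summand is a nonnegative multiple of $y_i-u_i$. So the component of $\nabla_iF$ in the direction of $y_i-u_i$ is at least
$$|y_i-u_i|-|u_i-\nabla w_i| .$$
For $|y_i|\le4$ this equals $|y_i-u_i|>1/5$. For $|y_i|>4$ it is at least $(|y_i|-1)-(1+|y_i|/4)\ge1$. Both are contradictions.

Thus all $q_i\le0.04$. At such a point, $f-\inf f=\frac12\sum_iq_i\le0.02T$, which is less than one percent of $9.5T-9$.

(4) The output is not $\varepsilon$-flat by (3). The terms with $i>J$ are nonnegative, so $f\ge-9.5J$. Hence $f-\inf f\ge4.75T$. ∎

### C.2 A single worker

The next three lemmas hold in every variant, from every starting point, for runs of at most $\tau/\eta^2$ steps. Lemma B.1 also holds in every variant, since it uses only the contraction in $z$. From (6),
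$$0\le g_t\le\frac{4\min\{|z_t|^2,2\}}{n\eta}.\tag{7}$$

**Lemma C.2.** $\ \mathbb E\sum_t\eta^2(g_t-8)_+\le C/\sqrt\Lambda$.

*Proof.* In Case I, (7) gives $g_t\le8$. In Case II, $g_t=0$ until the first time that $|z_t|^2\le2$. We may therefore start the clock at that time. By (5),
$$|z_t|^2\le2\vartheta^t+2n\eta+Z_t,\qquad Z_t=\sum_{l<t}\vartheta^{t-1-l}\zeta_l .$$
Lemma B.1 gives $\mathbb E\zeta_l^2\le C\eta^2(\vartheta^l+n\eta)$. By orthogonality, $\mathbb EZ_t^2\le C\eta(\vartheta^t+n\eta)$. With (7), this yields
$$\mathbb E(g_t-8)_+\le\frac{C\vartheta^{t/2}}{n\eta}+\frac C{\sqrt n}.$$
Summing gives the bound $C/n+C\tau/\sqrt n\le C/\sqrt\Lambda$. ∎

**Lemma C.3 (Gates close and stay closed).** *Suppose that the $i$-th block of $D$ is at least $\frac\mu mI$ whenever $q_i\le0.3$. With probability at least $1-C_*/\sqrt\Lambda$, the following holds at all times $t$:*
$$q_i(t)\le0.1\quad\Longrightarrow\quad q_i(0)\le0.2\ \text{ and }\ t<t_* .$$

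*Proof.* Write $q(t)=q_i(t)$. When $q(t)\le0.3$, (6) and Lemma C.1 give
$$\mathbb E[q(t+1)-q(t)\mid\mathcal F_t]\ge\mu\delta-C\delta g_t\ge\tfrac12\mu\delta-C\delta(g_t-8)_+,$$
because $\mu$ exceeds a large universal constant. The drift in (6) has norm at most $C_*\eta\le0.005$. So the conditional variance of $q(t+1)$ is at most $C\mu\delta/m$. Let $Z_t$ be the sum of the centered increments of $q$ over the times $l<t$ with $q(l)\le0.3$.

Each of the following holds with probability at least $1-C_*/\sqrt\Lambda$.

- $\max_t|Z_t|\le0.01$. This follows from Doob's inequality, since the total variance is at most $C_*\tau/m$.
- $C\delta\sum_t(g_t-8)_+\le0.01$. This follows from Lemma C.2.
- No step moves $y$ by more than $0.01$. Indeed, $\delta|D^{1/2}\xi_t|^2$ has conditional mean at most $4\mu\delta\le10^{-5}$ and conditional variance at most $16\mu^2\delta^2/m$. Apply Chebyshev's inequality and a union bound.

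Assume all three, and suppose $q(t)\le0.1$. Let $s\le t$ be the smallest time such that $q\le0.3$ throughout $[s,t]$. Then
$$q(t)\ge q(s)+\tfrac12\mu\delta(t-s)-0.03 .$$
If $s>0$, then $q(s)\ge(\sqrt{0.3}-0.01)^2>0.28$, a contradiction. Hence $s=0$, which gives $q(0)\le0.13$ and $\mu\delta t\le0.26$. ∎

**Lemma C.4 (Keys cannot be guessed).** *If a worker's path is independent of $u_i$, it meets $\{q_i\le0.4\}$ with probability at most $C_*\tau e^{-m/4}$.*

*Proof.* Mark the first point of the $y$-path. Then mark each point that is farther than $0.07$ from the previous mark. Between consecutive marks, either the drift or the martingale part of (6) moves by more than $0.035$.

By Lemmas C.1 and C.2, the total variation of the drift has mean at most $C_*\tau$. By optional stopping, the sum of the squared martingale displacements between marks has mean at most $4\mu\kappa\tau$. So the expected number of marks is at most $C_*\tau$.

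If the path meets $\{q_i\le0.4\}$, some mark has $q_i\le(\sqrt{0.4}+0.07)^2<1/2$. At that mark, $\langle y_i/|y_i|,u_i\rangle\ge1/\sqrt2$. For a fixed unit vector $v$, the cap $\{u:\langle v,u\rangle\ge s\}$ has measure at most $e^{-ms^2/2}$ (Ball, 1997, Lemma 2.2). A union bound over the marks finishes the proof. ∎

### C.3 The censored run

Treat $(\hat x,0)$ as the starting point of an extra round of length zero. The *censored run* of a protocol keeps a counter $j$, initially $1$. In each round:

1. The server chooses the starting points and the length.
2. If some starting point has $q_{j+1}\le0.2$, the counter increases by one. The run halts if $j=J$.
3. The workers run SGD on the variant in which $a_i\equiv0$ for $i>j$, $b_i\equiv0$ for $i>j+1$, and also $a_j\equiv0$ at local steps $t\ge t_*$.

While the counter equals $j$, only $u_1,\dots,u_{j+1}$ are used. Conditionally on the history, the later keys are therefore independent and uniform. At the moment the counter becomes $j$, the same is true of $u_{j+1}$.

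**Lemma C.5.** *Couple the real and censored runs through the same keys, seed and noise. Outside an event of probability at most $1/10$, if the counter never reaches $J$, then the real protocol fails.*

*Proof.* Consider a round run with counter $j$. We exclude three events.

First, exclude that a path meets $\{q_i\le0.4\}$ for some $i>j+1$. Lemma C.4 bounds its probability.

Second, exclude that a starting point has $q_{j+1}\le0.2$. This is possible only if the counter has just increased. In that case $u_{j+1}$ is independent of the starting points, and Lemma C.4 applies again.

Third, exclude the exceptional events of Lemma C.3 for blocks $j$ and $j+1$. Its hypothesis holds for both. If $b_{j+1}=1$, then $p_{j+1}=1$. If $b_j=1$, then $p_j+p_{j+1}=1$.

The union of these events over all rounds and workers has probability at most
$$C_*\big(\tau e^{-m/4}+\Lambda^{-1/2}\big)\le1/10 .$$
Outside it, along every path, $q_i>0.4$ for $i>j+1$, $q_{j+1}>0.1$, and $q_j>0.1$ for $t\ge t_*$. Every function that was replaced by zero thus vanishes near the current iterate anyway. So the two runs coincide. The output has $q_i>0.1$ for all $i>j$, and $j<J$. Lemma C.1(4) applies. ∎

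### C.4 The cost of one key

Define the *cost* of round $r$ as $\min\{H_r\delta,1/\mu\}$. *Stage $j$* consists of the rounds run with counter $j$. Call it *cheap* if the counter later increases to $j+1$ and the total cost of the stage is at most
$$\Theta=c_1\mu/K,$$
where $c_1$ is a small universal constant.

**Lemma C.6.** *Assume Case I, or assume that all starting points satisfy $|z|^2\le4Mn\eta$. Then each stage $j<J$ is cheap with probability at most $1/20$.*

*Proof.* Condition on the history at the moment the counter becomes $j$. The key $u=u_{j+1}$ is then uniform. Run the workers of each round one after another.

Truncate the stage at the first round that would bring its cost above $\Theta$, after the starting points of that round have been chosen. Let $E$ be the event that a starting point or an iterate has $q_{j+1}\le0.4$ in the truncated stage. A cheap stage implies $E$. We stop as soon as $E$ occurs.

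*Step 1: a reference run.* Consider the same truncated run with the counter frozen at $j$, and with $a_j$ and $b_{j+1}$ set to zero at all times. Mark its quantities with a superscript $0$. These dynamics do not involve $u$. By Lemma C.4,
$$\mathbb P^0(E)\le C_*\tau e^{-m/4}\le e^{-m/5}.\tag{8}$$

We compare the coefficients of the two runs at a point with $q_{j+1}>0.4$. There $D=D^0$. For $t\ge t_*$ we have $F=F^0$, and for $t<t_*$ we have $F-F^0=-a_jw_{j+1}$. Write
$$\nabla f-\nabla f^0=\varphi'(F/T)(\nabla F-\nabla F^0)+\big(\varphi'(F/T)-\varphi'(F^0/T)\big)\nabla F^0 .$$
The first term has norm at most $C$ and lies in blocks $j$ and $j+1$. Where it is nonzero, $p_j=1$, so $D\succeq\frac\mu mI$ on both blocks. The second term has norm at most $C/\sqrt T$, and $D\succeq\frac\mu{mT}I$ everywhere. Hence
$$|D^{-1/2}(\nabla f-\nabla f^0)|^2\le\frac{Cm}\mu\mathbf 1_{t<t_*},\qquad|\lambda-\lambda^0|\le\frac{C_*}n\mathbf 1_{t<t_*}.\tag{9}$$
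The second bound holds at every point.

*Step 2: an auxiliary normal path.* The full path of $z$ could reveal $\lambda$ accurately, but the server sees only its endpoint. We construct a path $\hat z$ with the same endpoint that nearly follows the reference dynamics.

Fix one worker in a round of length $H\ge1$, and condition on the past at the start of its run. Let $\bar z_t=\min\{|z_t|,2\}$. Then
$$\|\bar z_t\|_4^2\le(C+4M\vartheta^t)\,n\eta .\tag{10}$$
In Case I this follows from $n\eta\ge1$. Otherwise it follows from (4).

Let $B_t(z)=z+(\lambda(x_t)-1)\chi'(|z|^2)z$ be the normal gradient at step $t$. Define $B^0_t$ in the same way from $\lambda^0(x_t)$. By (9),
$$|B_t(z_t)-B_t^0(z_t)|\le\frac{C_*\bar z_t}n\mathbf 1_{t<t_*}.$$
Put $t_1=\max\{0,H-\lceil1/\eta\rceil\}$ and $\hat z_t=z_t+e_t$, where $e_0=0$ and
$$e_{t+1}=e_t-\eta\big(B^0_t(\hat z_t)-B_t(z_t)\big)\quad(t<t_1),\qquad e_t=\frac{H-t}{H-t_1}\,e_{t_1}\quad(t_1\le t\le H).$$
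Then $\hat z_H=z_H$, and $e_{t+1}$ is known at time $t$. For $t<t_1$, contraction gives
$$|e_{t+1}|\le\vartheta|e_t|+\frac{C_*\eta\bar z_t}n\mathbf 1_{t<t_*}.$$
Let $k_t=\vartheta^{t-t_*}$ for $t_*<t<t_1$, and $k_t=1$ otherwise. By (10) and Minkowski's inequality,
$$\|e_t\|_4\le C_*k_t\sqrt{\eta/n},\qquad\delta\sum_{t<H}k_t^2\le C_* .\tag{11}$$

*Step 3: the required shift of the noise.* Until $E$ occurs, $(y_t,\hat z_t)$ follows the reference recursion driven by $(\xi_t+v_t,\ \xi'_t+v'_t)$, where
$$v_t=\sqrt\delta\,D^{-1/2}\big(g_t\nabla f-g^0_t\nabla f^0\big),\qquad g^0_t=\frac{2\lambda^0(x_t)\chi(|\hat z_t|^2)}{n\eta},$$
$$v'_t=B_t(z_t)-B^0_t(\hat z_t)+\frac{e_t-e_{t+1}}\eta .$$
Both shifts are known at time $t$. Set them to zero once $E$ has occurred.

The shift $v'_t$ vanishes for $t<t_1$. On the remaining steps, of which there are at most $\lceil1/\eta\rceil$, we have $|e_t-e_{t+1}|\le\eta|e_{t_1}|$. Since $B_t^0$ is $2$-Lipschitz, $\|v_t'\|_2\le C_*\sqrt{\eta/n}$ there. Thus $\mathbb E\sum_t|v'_t|^2\le C_*/n$.

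For $v_t$, split
$$g_t\nabla f-g_t^0\nabla f^0=g_t(\nabla f-\nabla f^0)+(g_t-g_t^0)\nabla f^0 .$$
By (7) and (10), $\mathbb Eg_t^2\le C+C_*\vartheta^t$. By (9), the first part therefore contributes at most
$$\frac{Cm}\mu\min\{H\delta,1/\mu\}+C_*m\eta$$
to $\mathbb E\sum_t|v_t|^2$.

For the second part, use $|\chi(|\hat z_t|^2)-\chi(|z_t|^2)|\le C|e_t|(\bar z_t+|e_t|)$. Together with (9)–(11), this gives $\|g_t-g^0_t\|_2\le C_*k_t/n$. Also $|D^{-1/2}\nabla f^0|^2\le C_*m$. So the second part contributes at most $C_*m/n^2$.

Now sum over the $K$ workers and at most $R$ rounds, whose total cost is at most $\Theta$. For small $c_1$ and large $\Lambda$,
$$\mathbb E\sum\big(|v_t|^2+|v'_t|^2\big)\le\frac{CKm\Theta}\mu+C_*m\Big(\eta+\frac1n\Big)\le\frac m{100}.\tag{12}$$

*Step 4: change of measure.* Since $\hat z_H=z_H$, the server receives the same models from both paths. Hence $E$ occurs in the censored run exactly when it occurs in the reference run driven by the shifted noise.

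List the noise vectors in their order of use, and pad the list to a fixed length. Each shift is a function of $u$, the seed and the earlier noise. By the chain rule, the joint law of $u$, the seed and the shifted noise has relative entropy at most half of (12) with respect to the unshifted law. Applying data processing to the event $E$ gives
$$\mathbb P(E)\log\frac1{\mathbb P^0(E)}\le\frac m{200}+\log2 .$$
With (8) and $m$ large, this yields $\mathbb P(E)\le1/20$. ∎

### C.5 Completing the proofs

*Proof of the lower bounds.* By Lemma C.5, it suffices to show that the counter reaches $J$ with probability at most $1/10$.

Suppose first that $R\le2cL\Delta/\varepsilon^2$. The counter never exceeds $R+2$, which is less than $J$ because $T\asymp L\Delta/\varepsilon^2$ is large. This applies in both cases and proves Theorem 3.3(1).

Otherwise, $R\le cR^\star(h)$ implies
$$R\le2c\,\frac{L\Delta}{\varepsilon^2}\Big(\frac\nu{KLh}+\frac{\nu^2}K\Big).$$
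Since $\kappa\asymp L$ and $\mu\asymp\nu$, the total cost of all rounds is at most
$$R\min\{\kappa h,1/\mu\}\le\frac{Cc\,T\mu}K\le\frac{(J-1)\Theta}2$$
for small $c$. If the counter reaches $J$, at least half of the $J-1$ stages must then be cheap.

Whenever Lemma C.6 applies, the expected number of cheap stages is at most $(J-1)/20$. By Markov's inequality, the counter reaches $J$ with probability at most $1/10$. In Case I the lemma always applies, which proves the lower bound of Theorem 3.2.

In Case II, modify the protocol by resetting $z$ to zero in any starting point with $|z|^2>4Mn\eta$. Lemma C.6 applies to the modified protocol, so it fails with probability at least $3/4$. Since $\mathcal L\ge|z|^2/4$, the two protocols agree on every $M$-calm run of the original. This proves Theorem 3.3(2). ∎

*Proof that QSR succeeds in Case I.* It remains to verify Lemma B.2 with a constant independent of $m$ and $n=\lceil1/\eta\rceil$. All constants below are independent of these dimensions.

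In a run of $\mathrm{QSR}(\alpha,\omega)$, (4) gives $\|z_t\|_4=O(1)$. Also $\lambda=1+O(\eta)$, $\nabla_z\mathcal L=(1+O(\eta))z$, and $n\eta=1+O(\eta)$. By (5), the quantity $X_t=|z_t|^2-\frac12$ satisfies
$$X_{t+1}=(1-2\eta)X_t+\zeta_t+O\big(\eta^2(1+|z_t|^2)\big),\qquad\|\zeta_t\|_2=O(\eta).$$
Within each round, therefore, $\|X_t\|_2=O\big((1-2\eta)^t+\sqrt\eta\big)$. Since $\chi$ is Lipschitz and $\chi(1/2)=1/2$, the same bound holds for $\|g_t-1\|_2$.

By (6), the remainder in Lemma B.2 is exactly
$$r_t=-\eta^2\sum_{l<t}(g_l-1)\nabla S(x_l).$$
Lemma C.1 bounds $|\nabla S|$ independently of the dimensions, so $\|r_t\|_2=O(\sqrt\eta)$. The proof of Theorem 3.1 now applies unchanged. It is uniform in $m$, and hence in the parameter $h$ of Theorem 3.2. ∎
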